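\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Termination of Successive Difference Substitution for Ternary Forms\\ and for Quadratic Forms with Finitely Many Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Yang asked which forms can be proved nonnegative by his original, unweighted, successive difference substitution. We answer this question for all ternary forms, of any degree and with zeros allowed. We also answer it for nonnegative integral quadratic forms, in any number of variables, that have finitely many zeros in the simplex. The ternary criterion involves five exceptional lines and a family of test points built from the golden ratio. The quadratic criterion is a recurrence in a game on integers. For integral forms in both classes termination is decidable, and the step number has a computable bound.\\[2mm]
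\textbf{Key words:} difference substitution; termination; integral form; decidability\\[2mm]
\textbf{AMS subject classification (2020):} 26D05, 68W30, 11J70

\section{Introduction}
\textbf{Difference substitution} (DS) proves that a form is nonnegative on the orthant by ordering the variables in every possible way, taking their successive differences as new variables, and repeating until no negative coefficient is left. In 2006 Lu Yang posed the problem of describing the forms on which this process stops; see the account in \cite{yao}. Even strict positivity is not sufficient, because the regions produced by DS need not shrink to points.

Yao \cite{yao} avoided this difficulty by introducing \textbf{weighted difference substitution} (WDS), which stops on every strictly positive form; see also \cite{hxs}. Hou and Shao \cite{hs} bounded the number of WDS steps for such integral forms in terms of the degree, the number of variables and the size of the coefficients. Xu and Yao \cite{xy} found a necessary condition for termination, based on majorization of monomials. That condition holds for every strictly positive form, so it does not explain why DS fails on some of them.

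In this paper we solve Yang's problem for ternary forms, and for nonnegative integral quadratic forms with finitely many zeros in the simplex. A failure of DS is an infinite sequence of substitutions, and there are uncountably many such sequences. We show that for integral forms in these two classes every failure has a finite certificate. The problem remains open in four or more variables for degree at least three, and for quadratic forms with infinitely many zeros.

DS is inverse to Poincar\'e's continued fraction algorithm. The nonshrinking regions in Section 3, and their relation to Euclid's algorithm, go back to Nogueira's study of that algorithm \cite{nog}. The main new steps here are Lemma \ref{chord} and Proposition \ref{freeze}.

\section{Main Results}
Write $|x|=x_1+\cdots+x_n$ and $\Delta_n=\{x\in\mathbb R_+^n:|x|=1\}$.

The only \emph{cell} of level $0$ is $\{e_1,\dots,e_n\}$. The elements of a cell are its \emph{vertices}, and a \emph{frame} is a cell with an ordering $(v_1,\dots,v_n)$ of its vertices. A \emph{step} takes a frame of level $m$ to the cell
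\[
\{v_1,\ v_1+v_2,\ \dots,\ v_1+\cdots+v_n\}
\]
of level $m+1$, called its \emph{child}. We call this listing the natural order of the child, and $v_1$ its first vertex. A \emph{branch} is an infinite sequence of steps starting at level $0$. A point \emph{lies in} a cell if it is a nonnegative combination of the vertices.

\begin{definition}
A form $f$ is trivial on $v_1,\dots,v_n$ if $f(y_1v_1+\cdots+y_nv_n)$ has no negative coefficient. It is provable if it is trivial on all cells of some level. The least such level is its step number.
\end{definition}

Thus ``provable'' means that DS terminates positively. A point or line of projective space is called rational if it is spanned by integer vectors.

\begin{lemma}\label{basic}
\begin{enumerate}
\item Every cell is a basis of $\mathbb Z^n$, and the cells of each level cover $\mathbb R^n_+$.
\item If $f$ is trivial on some vectors, it is trivial on any nonnegative combinations of them. It is provable if and only if every branch has a cell on which it is trivial.
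\item A primitive vector $v\in\mathbb N^n$ is a vertex of every cell of sufficiently high level in which it lies. If it lies in all cells of a branch, it is eventually put first at every step.
\end{enumerate}
\end{lemma}

\begin{proof}
A point with coordinates $(y_1,\dots,y_n)$ in a frame has coordinates
\begin{equation}\label{diff}
(y_1-y_2,\ \dots,\ y_{n-1}-y_n,\ y_n)
\end{equation}
in the child. So it lies in the child exactly when $y_1\ge\cdots\ge y_n\ge0$. This gives 1. Part 2 follows by expansion and K\"onig's lemma. The sum of the entries of \eqref{diff} is $y_1$, so the coordinate sum of $v$ drops at each step until $v$ is a vertex. A vertex lies in the child only if it is put first. This gives 3.
\end{proof}

Let $n=3$ and $\varphi=(1+\sqrt5)/2$. The \emph{golden point} of a frame $(v,p,q)$ is
\[
z=\varphi^3v+\varphi p+q .
\]
For exponents of the same degree, write $\alpha\succeq\beta$ if $\alpha_1\ge\beta_1$ and $\alpha_1+\alpha_2\ge\beta_1+\beta_2$. A monomial occurring in a form is \emph{maximal} if its exponent is maximal for $\succeq$ among those that occur. The \emph{tangent lines} of a form $g$ at a zero $v$ are the real lines through $v$ on which the lowest nonzero homogeneous part of $x\mapsto g(v+x)$ vanishes.

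\begin{theorem}\label{ternary}
Let $f=\ell_1\cdots\ell_r\,g$ be a nonzero real ternary form, where the $\ell_i$ are rational linear forms and $g$ has no rational linear factor. Then $f$ is provable if and only if the following hold.
\begin{enumerate}
\item[(A)] Each $\ell_i$ that takes both signs on $\Delta_3$ is, up to a scalar and a permutation of the variables, one of
\[
x_1-x_2,\qquad x_1-2x_2,\qquad x_1+x_2-x_3,\qquad x_1+x_2-2x_3,\qquad x_1+2x_2-3x_3 .
\]
\item[(B)] Every zero $v$ of $g$ in $\Delta_3$ is rational, and so is every tangent line of $g$ at $v$ that meets $\Delta_3\setminus\{v\}$.
\item[(C)] For every frame $(v,p,q)$, the maximal monomials of $f(y_1v+y_2p+y_3q)$ have positive coefficients.
\item[(D)] For every frame $(v,p,q)$ with golden point $z$, the polynomial $s\mapsto f(z+sv)$ is nonzero and all its coefficients, up to its degree, are positive.
\end{enumerate}
In particular, a ternary form that is positive on $\Delta_3$ is provable if and only if (D) holds.
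\end{theorem}

The necessity of (C) is the condition of Xu and Yao \cite{xy}. To illustrate (D), take the positive form $(3x_1+x_2-x_3)^2+x_3^2/3$, given in \cite{yao} as an example where DS fails. For the frame $(e_3,e_1,e_2)$ the coefficient of $s$ is $2(1-\varphi)/3<0$.

Now let $n$ be arbitrary and $f(x)=Q(x,x)$, with $Q$ symmetric and bilinear. For $w>0$ and a multiset $H=\{h_1\le\cdots\le h_r\}$ of real numbers, put
\[
G_w(H)=\{w+h_1,\ w+h_1+h_2,\ \dots,\ w+h_1+\cdots+h_r\}.
\]
Write $H\le H'$ if the elements can be matched so that each element of $H$ is at most its partner.

\begin{definition}
A trap for $f$ consists of distinct vertices $v,p_1,\dots,p_r$ of a cell, with $r\ge1$, and an integer $k\ge1$, such that $w=Q(v,v)>0$ and
\[
G_w^k(H)\le H,\qquad\text{where }H=\{Q(v,p_1),\dots,Q(v,p_r)\}.
\]
\end{definition}

For example, $G_1$ fixes $\{-2,-1\}$ and $\{-1,-1,0\}$, and $G_2$ fixes $\{-1,-1,-1,0,0,1\}$.

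\begin{theorem}\label{quadratic}
Let $f$ be an integral quadratic form that is nonnegative on $\Delta_n$ and has finitely many zeros there. Then $f$ is provable if and only if it has no trap.
\end{theorem}

\begin{corollary}\label{decide}
Provability is decidable for integral ternary forms, and for integral quadratic forms with finitely many zeros in $\Delta_n$. There is a computable function $C(M,n,d)$ that bounds the step number of every provable form in these classes with $n$ variables, degree $d$, and coefficients at most $M$ in absolute value.
\end{corollary}

We do not obtain an explicit formula for $C$. Unlike the bound for WDS in \cite{hs}, it cannot be logarithmic in $M$. The positive form $(x_1-Nx_2)^2+x_2^2+x_3^2$ is not trivial on a cell with vertices $e_1$ and $e_2+me_1$ when $m<N$, and such a cell occurs at level $m$.

\section{DS in three variables}
We first find the lines that DS eventually stops cutting through.

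\begin{lemma}\label{lines}
Let $\ell$ be a real linear form that takes both signs on $\Delta_3$. There is a level at which $\ell$ takes both signs on no cell if and only if $\ell$ is listed in (A).
\end{lemma}

\begin{proof}
A step replaces the triple of values of $\ell$ by its partial sums in some order. Call a triple \emph{mixed} if it has both signs. Up to order and a nonzero scalar, the listed triples are
\[
(0,1,-1),\quad(1,1,-1),\quad(1,1,-2),\quad(0,1,-2),\quad(1,2,-3).
\]
By inspection, every mixed successor of one of these occurs earlier in the list. It remains to show that a mixed triple is listed whenever all its mixed successors are. An unlisted mixed triple then has an infinite chain of mixed successors.

Write the triple as $(a,b,-c)$ with $0\le a\le b$ and $b,c>0$, and put $s=a+b-c$. Note that $(1,2,-3)$ is the only listed triple with two distinct nonzero entries of the same sign.

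\emph{Case $a=0$.} We may assume $b\le c$, and $b=c$ is listed. If $b<c$, the successors $(b,b,s)$ and $(b,s,s)$ are both listed only when $s=-b$. This gives $(0,1,-2)$.

\emph{Case $a>0$, $s=0$.} The successor $(a,-b,0)$ forces $b=a$ or $b=2a$. Both resulting triples are listed.

\emph{Case $a>0$, $s<0$.} The successor $(a,a+b,s)$ forces $a:b:c=1:1:5$. But this triple has the unlisted successor $(1,-4,-3)$.

\emph{Case $a>0$, $s>0$.} Consider the successors $(-c,b-c,s)$ and $(-c,a-c,s)$. If $b>c$, the first forces $a:b:c=1:4:3$, and the second is then the unlisted $(-3,-2,2)$. If $b\le c$ and $a<c$, the second has two distinct negative entries and $s<c$, so it is unlisted. Only $a=b=c$ remains, and this is listed.
\end{proof}

\begin{lemma}\label{shrink}
If the first vertex changes infinitely often along a branch, its cells shrink to a single irrational point of $\Delta_3$.
\end{lemma}

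\begin{proof}
Call a step \emph{mixing} if the vertex that is last in the natural order is not put last. A step that is not mixing and keeps the first vertex uses the natural order; call it \emph{plain}. After $k$ plain steps, $(v,p,q)$ becomes
\begin{equation}\label{plain}
\Bigl(v,\ \ p+kv,\ \ q+kp+\tbinom{k+1}{2}v\Bigr).
\end{equation}

Suppose first that there are only finitely many mixing steps. Eventually the first two vertices $a,b$ are subdivided among themselves. Then $a\wedge b$ is constant up to sign and $|a||b|\to\infty$, so their directions have a common limit. At each step the third vertex increases by the new second vertex, so its direction has the same limit.

Otherwise there are infinitely many disjoint stretches, each made of a mixing step, $k\ge0$ plain steps, and a step changing the first vertex. Let $\sigma$ be the cell before such a stretch, and $(v,p,q)$ the cell after its mixing step. Then $q-p$ lies in $\sigma$ and $|q|\le2|p|$. Denote \eqref{plain} by $(v,b,c)$. We have $|c|\le(k+2)|b|$, and
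\[
c-\tfrac{k+1}{2}\,b=(q-p)+\tfrac{k+1}{2}\,p
\]
lies in $\sigma$. Hence $c/|c|$ is a convex combination of $b/|b|$, with weight at least $1/4$, and a point of $\sigma$ in $\Delta_3$.

After the last step of the stretch, each vertex is a sum of some of $v,b,c$ that includes $b$ or $c$. Since $|v|\le|b|\le|c|$, each normalized vertex gives weight at least $1/8$ to $b/|b|$. So the stretch multiplies the diameter in $\Delta_3$ by at most $7/8$.

In both cases the limit is irrational, by Lemma \ref{basic}(3).
\end{proof}

Now consider a branch that keeps $v$ first from the cell $(v,p,q)$ on. Denote its cells by $(v,p_m,q_m)$, $m\ge0$, and put
\[
Z(s,t)=sv+(1-t)p+tq .
\]
Let $\bar p_m,\bar q_m\in\mathbb N^2$ be the $(p,q)$-coordinates of $p_m,q_m$. Their directions bound nested intervals $I_m\subset[0,1]$ of length $|I_m|=1/(|\bar p_m||\bar q_m|)$, which shrink to a number $t$. If $t$ is rational, all steps are eventually plain, by Lemma \ref{basic}(3) in two variables.

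Suppose that $t$ is irrational. Let $\xi_m$ be the pair of coordinates of $(1-t,t)$ in the basis $\bar p_m,\bar q_m$, and let $S_m$ be their sum. These pairs follow Euclid's algorithm $\{x,y\}\mapsto\{x-y,y\}$, where $x>y$, so $S_{m+1}=\max\xi_m$. By \eqref{diff}, the $v$-coordinate of $Z(s,t)$ in the $m$-th cell is $s-S_1-\cdots-S_m$. Therefore
\begin{equation}\label{series}
Z(s,t)\text{ lies in all cells of the branch}\iff s\ge B:=\sum_{m\ge1}S_m .
\end{equation}

When $B<\infty$, the cells shrink to the segment from $v$ to $Z(B,t)$. The next lemma says that this endpoint is either golden, or is displaced towards $v$ from short chords between golden points.

\begin{lemma}\label{chord}
Suppose that $t$ is irrational, $B<\infty$, and $Z(B,t)$ is not a multiple of the golden point of a frame beginning with $v$. Let $Z(s_m^\pm,t_m^\pm)$ be the multiples of the golden points of $(v,p_m,q_m)$ and $(v,q_m,p_m)$. For infinitely many $m$ there are $\lambda^\pm>0$ with sum $1$ such that
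\[
t=\lambda^+t_m^++\lambda^-t_m^-,\qquad
B\ge\lambda^+s_m^++\lambda^-s_m^-+\kappa|I_m|,
\]
where $\kappa=5/3-\varphi>0$.
\end{lemma}

\begin{proof}
The $v$-coordinate of $Z(B,t)$ in the $m$-th cell is $R_m=\sum_{j>m}S_j$. Since $S_{j+2}\ge\min\xi_j$, we have $S_j\le S_{j+1}+S_{j+2}$. Summing over $j\ge i$ gives
\begin{equation}\label{tail}
R_i\ge S_i+S_{i+1}.
\end{equation}

Let $r_m=\max\xi_m/\min\xi_m$. Then $r_{m+1}=r_m-1$ if $r_m>2$, and $r_{m+1}=1/(r_m-1)$ if $r_m<2$. Suppose that $r_m<2$ for all large $m$. The continued fraction of such an $r_m$ consists of ones, so $r_m=\varphi$ and $R_m=\varphi^3\min\xi_m$. This makes $Z(B,t)$ a multiple of a golden point, which is excluded. So $r_m<2<r_{m+1}$ for infinitely many $m$, and for these $r=r_m<3/2$.

Fix such an $m$, and rescale for the moment so that $\xi_m=\{r,1\}$. The following pairs are $\{1,r-1\}$, $\{2-r,r-1\}$ and $\{3-2r,r-1\}$. Thus
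\[
S_{m+1}=r,\quad S_{m+2}=1,\quad S_{m+3}=2-r,\quad S_{m+4}\ge r-1,\quad S_{m+5}\ge3r-4 .
\]
Applying \eqref{tail} with $i=m+3$ gives $R_m\ge4$, and with $i=m+4$ it gives $R_m\ge5r-3$. Hence $3R_m\ge5(r+1)$, that is, $R_m\ge\frac53S_m$.

We return to the original scale. Since $r<\varphi$, we can write $\xi_m=c^+(\varphi,1)+c^-(1,\varphi)$ with $c^\pm>0$ and $(c^++c^-)\varphi^2=S_m$. If $z^\pm$ are the two golden points, then
\[
Z(B,t)=c^+z^++c^-z^-+(R_m-\varphi S_m)\,v ,\qquad R_m-\varphi S_m\ge\kappa S_m .
\]
Finally, $1\le S_m\max(|\bar p_m|,|\bar q_m|)$ gives $S_m\ge|I_m|$. The lemma follows by comparing coordinates in the basis $v,p,q$.
\end{proof}

\section{DS for quadratic forms}
A \emph{position} is a finite multiset of real numbers. A \emph{move at cost} $w>0$ lists it in any order $h_1,\dots,h_r$ and replaces it by the numbers $w+h_1+\cdots+h_j$, $1\le j\le r$. The increasing order minimizes all partial sums at once. Hence
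\begin{equation}\label{greedy}
G_w(H)\le H''\quad\text{if $H\le H'$ and $H''$ comes from $H'$ by a move at cost at least $w$.}
\end{equation}
Say that $H$ \emph{survives} at cost $w$ if every $G_w^k(H)$ has a negative element. Once a position has no negative element, all its elements tend to $+\infty$ under further moves at cost $w$. So if $H$ is nonempty and $G_w^k(H)\le H$ for some $k\ge1$, then $H$ survives. A basic instance is
\begin{equation}\label{two}
G_w^2(\{a,b\})=\{2w+a+b,\ 3w+2a+b\}\le\{a,b\}\qquad(a\le b\le-2w).
\end{equation}

Let $v,p_1,\dots,p_r$ be distinct vertices of a cell, with $w=Q(v,v)>0$. We call $\{Q(v,p_i)\}$ a \emph{position of $v$}, and always play it at cost $w$. Every move is realized by a step that puts $v$ first and the unused vertices last. Consequently, if some position of a vertex survives, $f$ is not provable.

We first show that one extra zero turns long survival into the situation \eqref{two}.

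\begin{lemma}\label{spare}
For each $r$ there are $K\ge2$ and $0<\varepsilon\le1/2$ with the following property. Suppose that $H$ has at most $r$ elements and $G_{1-\varepsilon}^K(H)$ has a negative element. Then a nonempty sequence of moves at cost $1$ leads from $H\cup\{0\}$ to a position with two elements $\le-2$.
\end{lemma}

\begin{proof}
Put $c=1-\varepsilon\in[1/2,1]$. We find $K$, depending only on $r$, such that at most $K$ moves at cost $c$ give two elements $\le-3$. Using the same orders at cost $1$ changes the elements by at most $\varepsilon$ times a constant depending on $r$ and $K$. A small $\varepsilon$ then gives the lemma.

Let $H_s=G_c^s(H)$ and $m_s=\min H_s$, so that $m_s<0$ for $s\le K$. From $m_{s+1}\ge c+rm_s$ we obtain $m_1<-1/(2r)$ and $|m_{s+1}|\le r|m_s|$ for $s<K$. If $m_0\le-4$, one move beginning with $m_0,0$ suffices. So assume $m_0>-4$.

Call $s$ \emph{double} if $H_s$ has at least two negative elements. If $s$ is not double, then $m_{s+1}=m_s+c$. After $j$ double indices we therefore have $|m_s|\le4r^j$, and at most $8r^j$ nondouble indices can follow in a row. By choosing $K$ large in terms of $r$, we get as many double indices below $K$ as we wish.

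Now play from $H\cup\{0\}$. The increasing order gives $H_1\cup\{m_1\}$. Next put the extra $m_1$ first, followed by $H_1$ in increasing order. This gives the elements of $H_2$, each lowered by $|m_1|$, and one more element that we put last from now on. Afterwards copy the orders used for $H_2,H_3,\dots$.

Let $\delta_s$ be the least amount by which an element of this play lies below its counterpart in $H_s$. Then $\delta_2>1/(2r)$. In the next move the $j$-th partial sum is lowered by at least $j\delta_s$, so $\delta_{s+1}\ge\delta_s$. If $s$ is double, the least element of $H_{s+1}$ is a partial sum with $j\ge2$. It is put first in the following move, so $\delta_{s+2}\ge2\delta_s$. After a number of double indices depending only on $r$, we reach a double index with $\delta_s\ge3$. There the play has two elements $\le-3$.
\end{proof}

For $n\ge4$ we do not describe all the branches. We show instead that a failing branch can be replaced by one that keeps its first vertex.

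\begin{proposition}\label{freeze}
Let $f(x)=Q(x,x)$ be a real quadratic form that is positive on $\Delta_n$ and not provable. Then some position of some vertex survives.
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.}
Choose a branch on which $f$ is never trivial. Let $L$ be the set of points of $\Delta_n$ that lie in all its cells. By compactness, $\mu=\min_{L\times L}Q\le0$.

It suffices to treat $\widetilde Q(x,y)=Q(x,y)-\mu|x||y|$. Indeed, $Q\le\widetilde Q$ on the orthant, so steps that keep a negative value of $\widetilde Q(v,\cdot)$ forever do the same for $Q(v,\cdot)$, and \eqref{greedy} applies. So assume $\min_{L\times L}Q=0$. Then each cell of the branch has two vertices with $Q(u,p)\le0$, and
\begin{equation}\label{almost}
Q(x,y)\ge-\eta_t|x||y|\qquad\text{for $x,y$ in the cell of level $t$,}
\end{equation}
where $0<\eta_t\to0$. Below, $C$ and $c,c_1,c_2,\dots$ are positive constants independent of the level.

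Suppose that no position survives. By \eqref{two}, no position of a vertex $v$ has two elements $\le-2Q(v,v)$. For distinct vertices $v,p,y$ of a cell, apply this after a step beginning with $v,p,y$. We get
\begin{equation}\label{apriori}
Q(v,p)>-3Q(v,v)-|Q(v,y)|\ge-C|v|\max(|v|,|y|).
\end{equation}

\emph{Step 2: a chain of negative pairs.}
Call a pair $(u,p)$ of vertices of a cell of the branch \emph{bad} if $|u|<|p|$ and $Q(u,p)\le0$. Every positive level has a bad pair. Let $(u',p')$ be one at level $t+1$. Then $u'$ and $p'-u'$ are sums of disjoint sets of vertices of level $t$, and $Q(u',p'-u')\le-Q(u',u')$. So there are summands $u$ of $u'$ and $p$ of $p'-u'$ with $Q(u,p)\le-c|u'|^2$. By \eqref{almost}, $|p|\ge c|u'|/\eta_t$. Thus $(u,p)$ is bad when $t$ is large.

K\"onig's lemma gives bad pairs $(u_t,p_t)$, for all large $t$, such that $u_t$ is a summand of $u_{t+1}$, the vertex $p_t$ is not, and
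\begin{equation}\label{thread}
Q(u_t,p_t)\le-c|u_{t+1}|^2,\qquad |p_t|\ge c|u_t|/\eta_t .
\end{equation}
If $u_{t+1}\ne u_t$, apply \eqref{apriori} with $v=u_t$, $p=p_t$, and $y$ another summand of $u_{t+1}$. This gives $|u_{t+1}|\le(C/c)|u_t|$. So the ratios $|u_{t+1}|/|u_t|$ are bounded.

If $u_t$ were eventually constant, it would be kept first forever, and by \eqref{thread} and \eqref{greedy} one of its positions would survive. Hence there are arbitrarily large $T$ with $u_T\ne u_{T-1}$.

\emph{Step 3: a long interval with two separate blocks.}
Take $K,\varepsilon$ from Lemma \ref{spare} with $r=n$. Fix a large $T$ as above and put $U=|u_T|$. At a level $s<T$, call a vertex \emph{upper} if $u_T$ has a nonzero coordinate on it, and \emph{lower} otherwise. The coordinates are integers, so upper vertices $y$ satisfy $|y|\le U$.

By \eqref{diff}, each step puts the upper vertices before the lower ones, and the number of upper vertices does not increase with $s$. It is at least $2$ at level $T-1$. So it has a constant value, at least $2$, on some interval
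\[
[t,t+K]\subset[T-n(K+1),\,T-1].
\]
On this interval the new upper vertices are the partial sums of the old upper ones. The new lower vertices are $b_s$ plus the partial sums of the old lower ones, where $b_s$ is the sum of all upper vertices of level $s$.

For $s$ in the interval, $u_s$ is upper, and $|u_s|\ge c_1U$ by Step 2. By \eqref{thread}, $p_s$ is lower when $T$ is large.

\emph{Step 4: keeping one upper vertex first.}
Each vertex of level between $t$ and $t+K$ is a sum of at most $n^K$ vertices of level $t$, with repetitions. Expanding $u_{t+K}$ in \eqref{thread}, we find an upper vertex $v$ of level $t$ with
\begin{equation}\label{end}
Q(v,p_{t+K})\le-c_2U^2 .
\end{equation}
Expanding $p_{t+K}$, we find a vertex $p$ of level $t$ with $Q(v,p)\le-c_3U^2$. It is lower, by \eqref{almost}. Let $y\ne v$ be another upper vertex of level $t$. Then \eqref{apriori} gives $|v|\ge c_4U$, so $w=Q(v,v)\ge c_5U^2$.

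Put $W=w+\max(Q(v,y),0)$. For $t\le s<t+K$, the vector $b_s$ is a sum of at most $n^K$ upper vertices of level $t$, among them $v$ and $y$. By \eqref{almost}, for large $T$,
\[
Q(v,b_s)\ge W-n^K\eta_tU^2\ge(1-\varepsilon)W .
\]
Let $H$ consist of the values of $Q(v,\cdot)$ on the lower vertices of level $t$. Along the branch it undergoes $K$ moves at the costs $Q(v,b_s)$, and by \eqref{end} it still has a negative element afterwards. By \eqref{greedy} and Lemma \ref{spare}, applied to $H/W$, some moves at cost $W$ lead from $H\cup\{0\}$ to two elements $\le-2W$.

Use the same orders, at cost $w$, on the position $H\cup\{Q(v,y)\}$ of $v$. Since $w\le W$ and $w+Q(v,y)\le W$, this play is termwise below the other one after the first move, and it stays so. It therefore reaches two elements $\le-2w$. This is a contradiction.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{ternary}]
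For a frame $(v,p,q)$, write
\[
f(y_1v+y_2p+y_3q)=y_1^e\,f_v(y_2,y_3)+\text{terms of lower degree in }y_1,\qquad f_v\ne0 .
\]
The binary form $f_v$ is a product of rational linear forms and of the analogous form $g_v$. The real zeros of $g_v$ correspond to the tangent lines of $g$ at $v$; there are none if $g(v)\ne0$.

We also need the effect of \eqref{plain} on a monomial. It replaces $y^\alpha$ by
\[
\Bigl(y_1+ky_2+\tbinom{k+1}2y_3\Bigr)^{\alpha_1}(y_2+ky_3)^{\alpha_2}y_3^{\alpha_3}
=\sum_{\beta\preceq\alpha}P_{\alpha\beta}(k)\,y^\beta .
\]
Here $P_{\alpha\alpha}=1$. For $\beta\preceq\alpha$, the polynomial $P_{\alpha\beta}$ has positive leading coefficient and degree $\omega(\alpha)-\omega(\beta)$, where $\omega(\alpha)=2\alpha_1+\alpha_2$.

\medskip
(I) \emph{Necessity.} Let $f$ be trivial on all cells of some level, and hence of all higher levels.

Then $f>0$ in the interior of each of these cells, so no $\ell_i$ takes both signs on one of them. Lemma \ref{lines} gives (A).

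In the coordinates of such a cell, write $f=y^\alpha f_1$, with $f_1$ divisible by no $y_i$. Then $f_1$ is positive on the cell except possibly at its vertices. Since $g$ divides $f_1$, the zeros of $g$ are vertices, and so are rational. Suppose that an irrational tangent line at such a zero $v$ enters $\Delta_3$. It then passes through the interior of one of these cells $(v,p,q)$. But there $f_v$ has nonnegative coefficients, so it has no zero with $y_2,y_3>0$. This proves (B).

Starting from any frame, the steps \eqref{plain} leave the coefficients of its maximal monomials unchanged. This proves (C).

By \eqref{diff}, the golden point $z$ of $(v,p,q)$ has coordinates $\varphi^{-1}(\varphi^3,1,\varphi)$ in the child. It is thus a multiple of the golden point of a frame of the next level that begins with $v$. Iterating, we find a cell with vertex $v$ on which $f$ is trivial and in which $z$ has positive coordinates. Hence the coefficients of $s^0,\dots,s^e$ in $f(z+sv)$ are positive. This proves (D).

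\medskip
(II) \emph{Sufficiency.} Assume (A)--(D) and fix a branch. We show that $f$ is trivial on one of its cells.

\emph{Case 1: the first vertex changes infinitely often.}
By Lemma \ref{shrink}, the normalized vertices tend to an irrational point $x$, and $g(x)\ne0$ by (B). The expansion of $g$ on these vertices tends to $g(x)(y_1+y_2+y_3)^{\deg g}$, so its coefficients eventually have one sign. By (A) and Lemma \ref{lines}, the nonzero coefficients of each $\ell_i$ also eventually have one sign. So $f$ or $-f$ becomes trivial, and by (C) it is $f$.

\emph{Case 2: all steps are eventually plain.}
Let $f=\sum f_\alpha y^\alpha$ in a cell from which they are. After $k$ more steps, the coefficient of $y^\beta$ is $\sum_{\alpha\succeq\beta}f_\alpha P_{\alpha\beta}(k)$. Among the $\alpha\succeq\beta$ with $f_\alpha\ne0$, those with the largest $\omega(\alpha)$ are maximal, so they have $f_\alpha>0$ by (C). Thus each coefficient is identically zero or is positive for large $k$.

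\emph{Case 3: the first vertex $v$ is kept and $t$ is irrational.}
We use the notation of \eqref{series}. Put
\[
F_j(s,\tau)=\frac{\partial^j}{\partial s^j}f(Z(s,\tau)),\qquad 0\le j\le e .
\]
By (B), $F_e=e!\,f_v(1-\tau,\tau)$ has no irrational zero $\tau\in[0,1]$. The numbers $t_m^\pm\in I_m$ are irrational, so (D) gives
\begin{equation}\label{gold}
F_j(s,t_m^\pm)>0\qquad\text{for } s\ge s_m^\pm,\quad 0\le j\le e .
\end{equation}
Letting $m\to\infty$, we see that $F_e>0$ at $\tau=t$. We claim that
\begin{equation}\label{claim}
F_j(s_0,t)>0\quad(0\le j\le e)\qquad\text{for some }s_0<B .
\end{equation}

If $B=\infty$, any large $s_0$ will do. If $B<\infty$, it suffices by continuity to show that all $F_j(B,t)$ are positive. This is (D) when $Z(B,t)$ is a multiple of the golden point of a frame beginning with $v$.

Otherwise, let $m$ run through the indices given by Lemma \ref{chord}. One of $s_m^\pm$ is less than $B$, so \eqref{gold} gives $F_j(B,t)\ge0$ in the limit. Suppose that equality holds for some $j$, and take the largest such $j$. Then $j<e$ and $F_{j+1}(B,t)>0$. By the implicit function theorem there is a smooth function $\psi$ near $t$ with $\psi(t)=B$ and $F_j(\psi(\tau),\tau)=0$. By \eqref{gold}, $s_m^\pm>\psi(t_m^\pm)$. Lemma \ref{chord} and Taylor's formula now give
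\[
B>\lambda^+\psi(t_m^+)+\lambda^-\psi(t_m^-)+\kappa|I_m|=B+\kappa|I_m|+O(|I_m|^2).
\]
This is false for large $m$, which proves \eqref{claim}.

The vertices $p_m,q_m$ are positive multiples of points $Z(s',t')$ and $Z(s'',t'')$, with $s',s''\ge0$ and $t',t''\to t$. For large $m$ we have $s',s''>s_0$. If not, a limit point $Z(s,t)$ with $s\le s_0$ would lie in all the cells, contrary to \eqref{series}. By Lemma \ref{basic}(2), it is therefore enough to show that
\[
f\bigl(y_1v+y_2Z(s_0,t')+y_3Z(s_0,t'')\bigr)
\]
has no negative coefficient. This form has degree at most $e$ in $y_1$, and it tends to $f(y_1v+(y_2+y_3)Z(s_0,t))$. By \eqref{claim}, every monomial of degree at most $e$ in $y_1$ has a positive coefficient in this limit. So the same holds for large $m$.

Finally, let $f>0$ on $\Delta_3$. Then (A) and (B) are vacuous, and (C) holds because $y_1^{\deg f}$ is the only maximal monomial.
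\end{proof}

\begin{proof}[Proof of Theorem \ref{quadratic}]
A trap gives a surviving position, so a form with a trap is not provable. Conversely, suppose that $f$ is never trivial along some branch.

\medskip
(I) \emph{Some position survives.}
Let $x\in\Delta_n$ be a zero of $f$ with support $J$. Since $f\ge0$, the vector $x_J$ lies in the kernel of the principal submatrix $Q_{JJ}$. The zero is isolated, so this kernel has dimension one, and $x$ is rational. By Lemma \ref{basic}(3), the branch reaches a cell $(v_1,\dots,v_n)$ of one of two kinds: either no zero lies in it, or its only zero is $v_1$ and $v_1$ is kept first forever.

In the first case, apply Proposition \ref{freeze} in the basis $v_1,\dots,v_n$.

In the second case, $Q(v_1,v_j)\ge0$ for all $j$, because $f\ge0$ and $f(v_1)=0$. The later vertices other than $v_1$ have the form $v_j'+a_jv_1$ with $a_j\ge0$, where the $v_j'$ come from applying the same steps to $v_2,\dots,v_n$ alone. Moreover
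\[
Q(v_i',v_j')\le Q(v_i'+a_iv_1,\ v_j'+a_jv_1).
\]
So the restriction of $f$ to the face spanned by $v_2,\dots,v_n$ is positive and not provable. Apply Proposition \ref{freeze} to this face. Each of its cells is a subset of a cell in $n$ variables, obtained by always putting the remaining vertex last.

\medskip
(II) \emph{There is a trap.}
Suppose not. After doubling $f$, all values of $Q$ on vertices are integers. Let $v$ be a vertex with a surviving position, and put $w=Q(v,v)$. Choose a surviving position $H$ of $v$ with the least number $r$ of elements. Each $H_s=G_w^s(H)$ is again a surviving position of $v$.

The minima $m_s=\min H_s$ are bounded below. Indeed, if $m_{s+1}<m_s$, then $m_{s+1}$ and $w+m_s$ are different elements of $H_{s+1}$. By \eqref{two} they are not both $\le-2w$. Hence $m_s>-3w$ and $m_{s+1}>-3rw$.

Suppose that the positions $H_s$ are unbounded above. Along a subsequence, their $j$ smallest elements form a fixed multiset $H'$, with $1\le j<r$, and the other elements tend to $+\infty$. Fix $k$. Far enough along this subsequence, the large elements stay positive and come last during $k$ moves. So $G_w^k(H')$ has a negative element. Thus $H'$ survives, contrary to the choice of $r$.

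The integer positions $H_s$ therefore take finitely many values. So $G_w^k(H_s)=H_s$ for some $s$ and some $k\ge1$, and this is a trap.
\end{proof}

\begin{proof}[Proof of Corollary \ref{decide}]
The zero form is provable. For a nonzero integral ternary form, factorization over $\mathbb Q$ decides (A). Real quantifier elimination \cite{bpr} decides whether $g$ has finitely many zeros in $\Delta_3$. If it has infinitely many, it has uncountably many, and (B) fails. Otherwise the zeros and their tangent lines can be computed, and this decides (B).

If (A) and (B) hold, generate the cells level by level. At each level, test whether $f$ is trivial on all cells, and test (C) and (D) on all frames. These are finite computations in $\mathbb Z[\varphi]$. By Theorem \ref{ternary}, either $f$ is eventually trivial on a whole level or some frame violates (C) or (D), and these outcomes exclude each other.

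For a quadratic form with finitely many zeros in $\Delta_n$, first decide whether it is nonnegative there. If it is not, it is not provable. If it is, then at stage $m$ test triviality on level $m$, and search for traps with $k\le m$ in the cells of level at most $m$. By Theorem \ref{quadratic}, exactly one of the two searches succeeds.

For given $M,n,d$ there are finitely many integral forms, and membership in the two classes is decidable. So we can list the provable ones, run DS on each, and take the largest step number as $C(M,n,d)$.
\end{proof}

\begin{thebibliography}{9}
\bibitem{bpr} S. Basu, R. Pollack, M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{hs} X. Hou, J. Shao, Completeness of the WDS method in checking positivity of integral forms, arXiv:0912.1649.
\bibitem{hxs} X. Hou, S. Xu, J. Shao, The weighted difference substitutions and nonnegativity decision of forms, arXiv:0912.4438.
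\bibitem{nog} A. Nogueira, The three-dimensional Poincar\'e continued fraction algorithm, \emph{Israel J. Math.} 90 (1995), 373--401.
\bibitem{xy} J. Xu, Y. Yao, A majorization order on monomials and termination of a successive difference substitution algorithm, arXiv:1109.0686.
\bibitem{yao} Y. Yao, Successive difference substitution based on column stochastic matrix and mechanical decision for positive semi-definite forms, arXiv:0904.4030.
\end{thebibliography}

\end{document}
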